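\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\N{\mathcal{N}}
\def\Y{\mathcal{Y}}
\def\eps{\varepsilon}
\def\var{\mathsf{var}}
\def\mmse{\mathsf{mmse}}
\def\dd{\mathsf{d}}
\def\sG{\mathsf{G}}

\begin{document}
\mainmatter
\title{Almost Perfect Privacy Beyond Additive Gaussian Filters: A Doubly Logarithmic Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Almost Perfect Privacy Beyond Additive Gaussian Filters}
\institute{}
\maketitle

\begin{abstract}
We study the smallest mean-squared error with which data $Y$ can be disclosed, by an arbitrary filter that sees only $Y$, when the leakage about a private variable $X=s(Y)+M$ is at most $\eps$. Here $s$ is any measurable map into $\R^r$ obeying a fixed second-moment bound, and $M$ is independent noise satisfying an analyticity condition, for instance Gaussian noise. Leakage is measured by mutual information or squared maximal correlation. If $Y$ consists of at least $\log^r(1/\eps)$ independent records with a common square-integrable law $\mu$, we show that the worst-case error over $s$, divided by $\log\log(1/\eps)$, tends to $r\tau(\mu)$ as $\eps\downarrow0$. The constant $\tau(\mu)\in(0,\infty]$ is the optimal one in Talagrand's transportation inequality. The upper bound is non-asymptotic, holds for all data with Gaussian concentration, and is attained by a filter that preserves the law of $Y$. For data of fixed dimension $d>r$ with a bounded density and finite moments, we show that the variance that can be disclosed is $(\log(1/\eps))^{-2r/(d-r)+o(1)}$ in the worst case.
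\end{abstract}

\section{Introduction}

A user who hands data to a service also reveals whatever can be predicted from the data. A long record of harmless measurements may, for example, predict the result of a medical test that the user has never taken. The user can randomize the record before releasing it, but must do so without knowing the value to be protected. The basic question is how much of the record has to be given up when the privacy requirement is very strict.

Let $X$ be the private data, $Y$ the non-private data and $Z$ the displayed data. A \emph{privacy filter} is a channel $P_{Z|Y}$, so that $X-Y-Z$ is a Markov chain. For finite alphabets, the tradeoff between utility and leakage has been studied through the rate-privacy function \cite{ADAL16} and the privacy funnel \cite{MSFM}. In that case it is known when a useful $Z$ can be independent of $X$ \cite{ADAL16,CMM}, and the best such $Z$ solves a linear program \cite{RG}. This \emph{perfect privacy} is impossible for a correlated pair of scalar Gaussians \cite{RG}. For continuous data one therefore asks what happens when a small leakage $\eps$ is allowed.

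Asoodeh, Alajaji and Linder \cite{AAL} studied this \emph{almost perfect privacy} regime for scalar data and the additive Gaussian filter
\begin{equation}\label{eq:gauss}
Z_\gamma=\sqrt\gamma\,Y+N_\sG,
\end{equation}
where $N_\sG$ is independent standard Gaussian noise. They expanded the utility to second order in $\eps$, and bounded the minimum mean-squared error (MMSE) of $Y$ under a constraint on the maximal correlation $\rho_m(X,Z)$. The restriction to \eqref{eq:gauss} is retained in \cite{ADAL19,AC}, and in \cite{ADAL19} the optimization over all filters is described as apparently intractable.

Here we remove the restriction and allow data of any dimension. Fix one of the two criteria
\begin{equation}\label{eq:crit}
I(X;Z)\le\eps\qquad\text{or}\qquad\rho_m^2(X,Z)\le\eps,
\end{equation}
and call a filter that meets it \emph{$\eps$-private}. Unless stated otherwise, our results hold for either choice. The \emph{privacy-distortion function} is
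\[
\Delta_\eps(X,Y):=\inf\{\mmse(Y|Z):P_{Z|Y}\text{ is $\eps$-private}\}.
\]
Our main model is the nonparametric regression model
\begin{equation}\label{eq:model}
X=s(Y)+M,\qquad \E|s(Y)|^2\le\Gamma,
\end{equation}
where $s$ is a Borel map into $\R^r$ and $M$ is independent of $Y$. It includes all centered nondegenerate jointly Gaussian pairs, but no regularity is required of $s$. With $r$, $\Gamma>0$ and the law of $M$ fixed, we write
\[
\Delta_\eps(Y):=\sup_s\Delta_\eps(s(Y)+M,Y).
\]
For Gaussian $M$, perfect privacy forces $Z$ to be independent of $s(Y)$. Since $s$ may be injective, $\Delta_0(Y)$ is then the entire variance of $Y$.

The closest results for general filters concern a filter that observes the private variable. Independence is then achieved by transporting all the conditional laws of $Y$ to a common law \cite{CDHOP,LLR}, and Talagrand's inequality \cite{Tal} bounds the cost by a multiple of $I(X;Y)$. A filter that sees only $Y$ can apply this method to a fine quantization of $s(Y)$. For Gaussian data and noise, this gives a bound of order $\log(1/\eps)$. We show that the true cost is exponentially smaller.

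\subsection{Contributions}

Our main result (Theorem~\ref{thm:main}) concerns analytic noise, in the sense of Definition~\ref{def:analytic} below, and $n\ge\log^r(1/\eps)$ independent records with a square-integrable law $\mu$. It states that
\begin{equation}\label{eq:law}
\lim_{\eps\downarrow0}\frac{\Delta_\eps(Y_1,\dots,Y_n)}{\log\log(1/\eps)}
=r\,\sup_\nu\frac{W_2^2(\nu,\mu)}{D(\nu\|\mu)}.
\end{equation}
For standard Gaussian records and a scalar secret, the total squared error over all records is thus $(2+o(1))\log\log(1/\eps)$, however large $n$ is. On the same data, the filter \eqref{eq:gauss} can be forced to lose $n(1-O(\sqrt\eps))$ (Example~\ref{ex:gauss}).

The upper bound is non-asymptotic. It covers dependent or discrete data with Gaussian concentration, as well as analytic models that are not additive (Theorem~\ref{thm:ach}). It rests on Theorem~\ref{thm:erase}: for such data, all moments of $s(Y)$ up to order $k$ can be hidden \emph{exactly} at a squared error of order $\log k$. Some condition on the noise is necessary (Example~\ref{ex:laplace}).

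For data of fixed dimension $d>r$ with a bounded density and finite moments, we also find the exponent at which the worst-case utility vanishes (Theorem~\ref{thm:fixed}). The decay is polylogarithmic, whereas for a scalar Gaussian pair it is at least linear in $\eps$.

Several ingredients come from earlier work. That matching moments makes smoothed laws close is standard \cite{WV,WY}. Transport under a mean-independence constraint, and its dual, appear in \cite{CCG}. Lemma~\ref{lem:cover} uses the polynomial partitioning of Guth and Katz \cite{GK}, in a manner close to \cite{DGJM}. Lemma~\ref{lem:label} uses Gozlan's device \cite{Goz} of applying Sanov's theorem to the Wasserstein distance of an empirical measure.

\subsection{Preliminaries}

Logarithms are natural, $0<\eps\le1/e$, and $\ell:=\log(1/\eps)$. For a random vector $U$ we write $\var(U)=\E|U-\E U|^2$ and $\mmse(U|V)=\E|U-\E[U|V]|^2$. The symbol $C_r$ denotes constants that depend only on $r$.

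Both criteria in \eqref{eq:crit} follow from
\begin{equation}\label{eq:strong}
\chi^2(P_{X|Z=z}\|P_X)\le\eps\quad\text{for almost every }z.
\end{equation}
In the other direction, Pinsker's inequality and the definition of $\rho_m$ show that each criterion implies
\begin{equation}\label{eq:weak}
\var(\E[\psi(X)|Z])\le2\eps\|\psi\|_\infty^2\quad\text{for every bounded real }\psi.
\end{equation}

Let $(\Y,\dd)$ be a metric space whose closed balls are compact. A random element $Y$ of $\Y$ is \emph{$\sigma$-concentrated}, for $\sigma>0$, if
\[
\E e^{\lambda(f(Y)-\E f(Y))}\le e^{\lambda^2\sigma^2/2}
\]
for all real $\lambda$ and all $1$-Lipschitz $f$. A Gaussian vector has this property with $\sigma^2$ equal to the largest eigenvalue of its covariance. A string of $n$ independent finite-valued records has it for the Hamming distance, with $\sigma^2=n/4$ \cite{Led}.

For a law $\mu$ on $\R^m$ that is not a point mass, the \emph{Talagrand constant} is
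\[
\tau(\mu):=\sup_{0<D(\nu\|\mu)<\infty}\frac{W_2^2(\nu,\mu)}{D(\nu\|\mu)},
\]
where $W_2$ is the quadratic Wasserstein distance and $D$ is the Kullback--Leibler divergence. One has $\tau(\N(0,1))=2$ and $\tau(\mu^{\otimes n})=\tau(\mu)$ \cite{Tal}. By the Bobkov--G\"otze theorem \cite{BG}, if $\tau(\mu)<\infty$ then $\mu^{\otimes n}$ is $\sigma$-concentrated for the Euclidean distance, with $2\sigma^2=\tau(\mu)$.

\begin{definition}\label{def:analytic}
A family of laws $(Q_s)_{s\in\Theta}$, $\Theta\subset\R^r$, with positive densities $q(x|s)$ relative to a $\sigma$-finite measure $dx$, is \emph{analytic} with parameters $h,B>0$ if each $q(x|\cdot)$ extends holomorphically to the open $h$-neighborhood of $\Theta$ in $\mathbb C^r$ and
\[
\sup_{s\in\Theta}\int\frac{\bar q(x|s)^2}{q(x|s)}\,dx\le B,\qquad\text{where }\ \bar q(x|s):=\sup_{|\zeta-s|<h}|q(x|\zeta)|.
\]
The noise $M$ is \emph{analytic} if the laws of $s+M$, $s\in\R^r$, form such a family.
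\end{definition}

Nondegenerate Gaussian noise is analytic, since $\bar q\le Ce^{C|x-s|}q$. So are Cauchy, Student and logistic noise, for which $\bar q\le Cq$ when $h$ is small. An exponential family is analytic on every compact subset of the interior of its natural parameter space.

We use three facts from real algebraic geometry. The \emph{cells} of a nonzero polynomial $F$ are the connected components of $\{F\ne0\}$.
\begin{itemize}
\item[(A)] For every absolutely continuous probability law on $\R^r$ and every integer $K\ge1$, some nonzero polynomial of degree at most $K$ has all its cells of probability at most $C_rK^{-r}$ \cite{GK,Guth}.
\item[(B)] A nonzero polynomial of degree at most $K$ on $\R^r$ has at most $C_rK^r$ cells. The zero set of another nonzero polynomial, of degree at most $k\le K$, meets at most $C_rkK^{r-1}$ of them \cite{BB}.
\item[(C)] Let $F$ be a nonzero polynomial of degree at most $K$ on $\R^d$, and let $t\le1/K$. The points of a given ball that lie within distance $t$ of $\{F=0\}$ have volume at most $CKt$, where $C$ depends only on $d$ and the radius of the ball \cite{Won}.
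\end{itemize}

\section{Privacy-Distortion Function for General Privacy Filters}

Suppose that Alice observes $Y$ and sends $Z$ to Bob, who estimates $Y$ from it. We first show how much she can lose by using the filter \eqref{eq:gauss}.

\begin{example}\label{ex:gauss}
Let $Y\sim\N(0,I_n)$, $s(y)=(|y|^2-n)/\sqrt{2n}$ and $M\sim\N(0,1)$. Put $\beta=\gamma/(1+\gamma)$ and $S'=s(Z_\gamma/\sqrt{1+\gamma})$. Then $\E[XS']=\beta$, so $\rho_m^2(X,Z_\gamma)\ge\beta^2/2$. For mutual information, the Cauchy--Schwarz inequality and the bound $\int(\sqrt{dP}-\sqrt{dQ})^2\le D(P\|Q)$ give
\[
(\E_Pf-\E_Qf)^2\le2(\E_Pf^2+\E_Qf^2)D(P\|Q).
\]
Apply this to $f=XS'$, the joint law of $(X,Z_\gamma)$, and the product of its marginals. The fourth moments of $X$ and $S'$ are bounded uniformly in $n$, so $\beta^2\le C\,I(X;Z_\gamma)$. Under either criterion, an $\eps$-private additive Gaussian filter therefore has
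\[
\mmse(Y|Z_\gamma)=n(1-\beta)\ge n(1-C'\sqrt\eps),
\]
with an absolute constant $C'$.
\end{example}

Our filters are designed around the moments of $S=s(Y)$. Let $J$ be a countably valued Borel function of $Y$ such that $S$ is bounded on each event $\{J=i\}$.

\begin{definition}
A filter \emph{erases $k$ moments of $(J,S)$} if
\[
\E[1_{\{J=i\}}p(S)\,|\,Z]=\E[1_{\{J=i\}}p(S)]\quad\text{a.s.}
\]
for every $i$ and every polynomial $p$ of degree at most $k$.
\end{definition}

\begin{proposition}\label{prop:moments}
Let $P_{X|Y=y}=Q_{s(y)}$ for an analytic family with parameters $h,B$. Partition $\R^r$ into a grid of cubes of diameter $h/4$, and let $J\in\mathbb Z^r$ index the cube containing $S$. If a filter erases $k$ moments of $(J,S)$, then $\chi^2(P_{X|Z=z}\|P_X)\le4^{1-k}B$ for almost every $z$.
\end{proposition}

\begin{proof}
In each cube $i$ that meets $\Theta$, fix a point $s_i\in\Theta$. Let $s,s'\in\Theta$ lie in this cube. The function $t\mapsto q(x|s_i+t(s-s_i))$ is holomorphic near the disc $|t|\le2$, and on this disc it is bounded by $\bar q(x|s')$. By Cauchy's estimate, $q(x|s)$ differs from its Taylor polynomial of degree $k$ at $s_i$ by at most $2^{-k}\bar q(x|s')$. Averaging over $s'$, we may replace this bound by $2^{-k}\E[\bar q(x|S)|J=i]$.

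For almost every $z$, conditioning on $Z=z$ changes neither the probability of any cube nor the integral of the Taylor polynomial over it. The densities of $P_{X|Z=z}$ and $P_X$ therefore satisfy
\[
|p(x|z)-p(x)|\le2^{1-k}\,\E\,\bar q(x|S).
\]
Since $p(x)=\E\,q(x|S)$, the Cauchy--Schwarz inequality gives
\[
\frac{(\E\,\bar q(x|S))^2}{p(x)}\le\E\,\frac{\bar q(x|S)^2}{q(x|S)}.
\]
Integrating over $x$ completes the proof. \qed
\end{proof}

It is thus enough to erase $O(\ell)$ moments. In general, fixing $N$ conditional expectations can cost an MMSE of $N$, as the coordinates of a standard Gaussian vector show. The next theorem says that moments of a single statistic are exponentially cheaper.

\begin{theorem}\label{thm:erase}
Let $Y$ be $\sigma$-concentrated in $(\Y,\dd)$. Let $S\in\R^r$ and $J$ be Borel functions of $Y$ as above, with $H(J)<\infty$. For every integer $k\ge1$ there is a filter with $P_Z=P_Y$ that erases $k$ moments of $(J,S)$ and satisfies
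\[
\big(\E\,\dd^2(Y,Z)\big)^{1/2}\le\sigma\Big(\sqrt{2H(J)+2r\log k}+C_r\Big).
\]
\end{theorem}

The Lagrange multipliers of this problem attach a polynomial to each output $z$. The following lemma shows that a short description of $S$ suffices to name many outputs whose polynomials are nonpositive at $S$.

\begin{lemma}\label{lem:cover}
Let $(g_z)_{z\in\Y}$ be polynomials on $\R^r$ of degree at most $k$, with coefficients continuous in $z$. Let $U\in\R^r$ be absolutely continuous, and suppose that $P_Y\{z:g_z(U)<0\}\ge\delta$ almost surely, where $0<\delta\le1$. Then there are a countably valued function $W$ of $U$ and closed sets $A_w\subset\Y$ such that
\[
H(W)\le r\log(k/\delta)+C_r,\qquad P_Y(A_w)\ge\delta/2,
\]
and, almost surely, $g_z(U)\le0$ for all $z\in A_W$.
\end{lemma}

\begin{proof}
Apply (A) to the law of $U$ with a degree $K\ge k$. Almost surely, $U$ lies in a cell $O(U)$. For a cell $O$, let $x(O)$ be the $P_Y$-measure of the set of $z$ for which $g_z$ takes both positive and negative values on $O$. Such a $g_z$ is nonzero and has a zero in $O$. By (A) and (B), the cells on which a given $g_z$ changes sign have total probability at most $C_rk/K$. Fubini's theorem gives
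\[
\E\,x(O(U))\le C_rk/K\le\delta/4
\]
for a suitable $K\le C_r'k/\delta$.

Call a cell $O$ \emph{good} if it has positive probability and $x(O)\le\delta/2$. By Markov's inequality, $U$ lies in a good cell with probability at least $1/2$. A good cell contains a point $u$ with $P_Y\{z:g_z(u)<0\}\ge\delta$. Removing the $z$ that change sign on $O$, we see that the closed set
\[
A_O:=\{z:g_z\le0\text{ on }O\}
\]
has measure at least $\delta/2$.

Now repeat the construction, with the same $K$, for the conditional law of $U$ given that it has not yet fallen in a good cell. This law is again absolutely continuous. Let $W$ record the first round $R$ in which $U$ falls in a good cell, together with that cell. Since $\E R\le2$, we have $H(R)\le\E\log2^R\le2\log2$. By (B), $H(W)\le2\log2+\log(C_rK^r)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:erase}]
A \emph{multiplier} is a family of polynomials $g_{z,i}$ on $\R^r$ of degree at most $k$ that vanishes for all but finitely many $i$, and whose coefficients are bounded continuous functions of $z$ with $P_Y$-mean zero. Put $a=\sqrt{2H(J)+2r\log k}$. By Lemma~\ref{lem:dual} in Appendix~\ref{app}, it suffices to show that every multiplier satisfies
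\begin{equation}\label{eq:dual}
\inf_{P_{Z|Y}}\E\big[\dd^2(Y,Z)+g_{Z,J}(S)\big]\le\sigma^2(a+C_r)^2,
\end{equation}
where the infimum is over all channels from $\Y$ to $\Y$.

Fix a multiplier and $\eta>0$. Add to $S$ an independent vector, uniform on a small cube, to obtain an absolutely continuous $U$. If the cube is small enough, then $|g_{z,J}(U)-g_{z,J}(S)|\le\eta$ for all $z$. Let $T>0$ be a parameter to be chosen.

We claim that for every $(i,u)$ there is an integer $j\ge1$ with
\begin{equation}\label{eq:depth}
P_Y\{z:g_{z,i}(u)<T(2-j)\}\ge2^{-j}.
\end{equation}
Indeed, let $\kappa(z)$ be the number of $j\ge1$ with $g_{z,i}(u)<T(2-j)$. Then $g_{z,i}(u)\ge T(1-\kappa(z))$. If \eqref{eq:depth} failed for every $j$, the mean of $\kappa$ would be less than $1$. The mean of $g_{z,i}(u)$ over $z$ would then be positive, whereas it is zero.

Let $N$ be the least $j$ satisfying \eqref{eq:depth} at $(i,u)=(J,U)$. It is bounded, because $g_{z,J}(U)$ is bounded. Write $\bar N=\E N\ge1$. Conditionally on each event $\{J=i,N=j\}$ of positive probability, apply Lemma~\ref{lem:cover} to $U$ and the polynomials $g_{z,i}-T(2-j)$, with $\delta=2^{-j}$. The measure on the outputs $z$ remains the unconditional $P_Y$. We obtain a discrete variable $V=(J,N,W)$ and closed sets $A_v$ such that, almost surely,
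\begin{equation}\label{eq:sets}
P_Y(A_V)\ge2^{-N-1},\qquad g_{z,J}(U)\le T(2-N)\quad\text{for all }z\in A_V.
\end{equation}
Since $H(N)\le\bar N\log2$, the chain rule gives
\begin{equation}\label{eq:entropy}
H(V)\le H(J)+r\log k+C_r\bar N.
\end{equation}

Let $Z$ be a measurably chosen point of $A_V$ nearest to $Y$, and set $m_v=\E\,\dd(Y,A_v)$. Applying concentration to the two tails of $\dd(\cdot,A_v)$ yields
\[
m_v^2\le2\sigma^2\log\frac1{P_Y(A_v)}\qquad\text{and}\qquad\Pr(\xi_v>t)\le e^{-t}\quad(t\ge0),
\]
where $\xi_v:=(\dd(Y,A_v)-m_v)_+^2/(2\sigma^2)$. With $p_v=\Pr(V=v)$, a union bound gives
\[
\Pr\big(\xi_V>\log(1/p_V)+t\big)\le\sum_vp_ve^{-t}=e^{-t}.
\]
Hence $\E\xi_V\le H(V)+1$. By Minkowski's inequality, \eqref{eq:sets} and \eqref{eq:entropy},
\[
\big(\E\,\dd^2(Y,Z)\big)^{1/2}\le\sigma\sqrt{2H(V)+2}+\sigma\sqrt{2(\bar N+1)\log2}\le\sigma\big(a+c\sqrt{\bar N}\big).
\]
Here $c>0$ depends only on $r$, and in particular not on $T$.

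Choose $T=\sigma^2(2ac+c^2)$. As $\sqrt{\bar N}\le\bar N$, the last bound gives $\E\,\dd^2(Y,Z)\le\sigma^2a^2+T\bar N$. On the other hand, \eqref{eq:sets} gives $\E\,g_{Z,J}(S)\le T(2-\bar N)+\eta$. The terms in $\bar N$ cancel, and the sum is at most
\[
\sigma^2a^2+2T+\eta\le\sigma^2(a+2c)^2+\eta.
\]
Letting $\eta\downarrow0$ proves \eqref{eq:dual}. \qed
\end{proof}

We can now state the general achievability result.

\begin{theorem}\label{thm:ach}
Let $Y$ be $\sigma$-concentrated in $(\Y,\dd)$. Let $P_{X|Y=y}=Q_{s(y)}$, where $(Q_s)$ is an analytic family with parameters $h,B$, and $s$ is a Borel map into $\Theta\subset\R^r$ with $\E|s(Y)|^2\le\Gamma$. For every $0<\eps\le1/e$ there is a filter satisfying \eqref{eq:strong}, with $P_Z=P_Y$ and
\[
\big(\E\,\dd^2(Y,Z)\big)^{1/2}\le\sigma\Big(\sqrt{2r\log\log(1/\eps)}+C\Big),
\]
where $C$ depends only on $r,h,B$ and $\Gamma$.
\end{theorem}

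\begin{proof}
Take $J$ as in Proposition~\ref{prop:moments}. Its entropy is at most $\E|J|^2+\log\sum_{i\in\mathbb Z^r}e^{-|i|^2}$, which is bounded in terms of $r,h$ and $\Gamma$. Apply Theorem~\ref{thm:erase} and Proposition~\ref{prop:moments} with $k=\lceil\log_4(4B/\eps)\rceil=O(\ell)$. \qed
\end{proof}

For instance, if $Y$ consists of $n$ independent finite-valued records, Alice needs to change at most $\sqrt{(rn/2)\log\log(1/\eps)}+C\sqrt n$ of them on average.

The converse has two steps. First we construct a label with $L$ values that cannot be hidden at a cost much below $\tau(\mu)\log L$. Then we show that an $\eps$-private filter can be forced to hide a label with $\ell^{r-o(1)}$ values.

\begin{lemma}\label{lem:label}
Let $\mu$ be a law on $\R^m$ with finite second moment that is not a point mass, and let $0<\tau'<\tau(\mu)$. There are $C,\eta>0$ such that the following holds for all large $L$. If $Y\sim\mu^{\otimes n}$ with $n\ge CL\log L$, then there is a function $W$ of $Y$ with values in $\{1,\dots,L\}$ such that, for every $Z$,
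\[
\|P_{WZ}-P_WP_Z\|_1\le\eta\quad\Longrightarrow\quad\mmse(Y|Z)>\tau'\log L.
\]
\end{lemma}

\begin{proof}
Choose $\nu$ with $D:=D(\nu\|\mu)\in(0,\infty)$, and numbers $0<\eta<w<W_2(\nu,\mu)$, such that
\begin{equation}\label{eq:choice}
(1-2\eta)(w-\eta)^2>\tau'(D+2\eta).
\end{equation}
Put $t=\lfloor\log L/(D+2\eta)\rfloor$, and take $L$ disjoint blocks $B_1,\dots,B_L$ of $t$ records each. For $b\in(\R^m)^t$, let $f(b)$ be the $W_2$ distance from the empirical measure of $b$ to $\mu$. The function $f$ is $t^{-1/2}$-Lipschitz. Since $\mu$ has a finite second moment, $\E f(B_1)^2\to0$ as $L\to\infty$. In particular, $\pi:=\Pr(f(B_1)>w)\to0$.

The set of laws at $W_2$ distance greater than $w$ from $\mu$ is weakly open and contains $\nu$. By Sanov's theorem, $\pi\ge e^{-t(D+\eta)}$ for large $L$, so $L\pi\to\infty$. Let $W$ be the first $i<L$ with $f(B_i)>w$, and let $W=L$ if there is none. Then $\Pr(W=L)\to0$, and $\Pr(W=i)\le\pi$ for $i<L$.

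Suppose that $Z$ satisfies the hypothesis but $\mmse(Y|Z)\le\tau'\log L$. Put $\hat B_i=\E[B_i|Z]$. Let $W'$ have the law of $W$ and be independent of $(Y,Z)$. The Lipschitz property gives
\[
\E\big[f(\hat B_{W'})^2\,1_{\{W'<L\}}\big]\le2\E f(B_1)^2+\frac{2\pi}{t}\,\mmse(Y|Z)=o(1),
\]
uniformly over such $Z$. Thus $\Pr(f(\hat B_{W'})>\eta)=o(1)$. Since $(W',Z)$ has law $P_WP_Z$, it follows that $\Pr(f(\hat B_W)>\eta)\le\eta+o(1)$.

For large $L$, we therefore have both $f(B_W)>w$ and $f(\hat B_W)\le\eta$ with probability at least $1-2\eta$. On this event $|B_W-\hat B_W|^2\ge t(w-\eta)^2$. Hence $\mmse(Y|Z)\ge(1-2\eta)t(w-\eta)^2$. By \eqref{eq:choice}, this exceeds $\tau'\log L$ for large $L$, a contradiction. \qed
\end{proof}

\begin{lemma}\label{lem:invert}
Let $M$ be any random vector in $\R^r$ and let $\Gamma>0$. There is a constant $C$ with the following property. For each $k\ge2$ there is a continuous map $\iota:[0,1]^r\to\R^r$ with $|\iota|^2\le\Gamma$, such that every polynomial $p$ of degree at most $k$ in each variable can be written on $[0,1]^r$ as
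\[
p(v)=\E\,\psi(\iota(v)+M),\qquad\|\psi\|_\infty\le k^{Ck}\max_{[0,1]^r}|p|.
\]
\end{lemma}

\begin{proof}
Choose $c\in(0,1]$ such that the characteristic function of $M$ has modulus at least $1/2$ on $[-c,c]^r$. Put $a=\min(1,\sqrt{\Gamma/r})$ and $\omega=c/k$. The equations $v_j=\sin(\omega s_j)/\sin(\omega a)$ define a homeomorphism from $[0,a]^r$ onto $[0,1]^r$. Let $\iota$ be its inverse.

By Lagrange interpolation on $\{0,1/k,\dots,1\}^r$, the absolute values of the coefficients of $p$ sum to at most $(k+1)^r(2k)^{rk}\max|p|$. Substituting for $v$ turns $p$ into a sum of exponentials $e^{\mathrm i\langle\theta,s\rangle}$ with $\theta\in[-c,c]^r$. This multiplies the coefficient bound by at most $\sin(\omega a)^{-rk}\le(2k/(ca))^{rk}$. Divide each term by $\E e^{\mathrm i\langle\theta,M\rangle}$, and let $\psi$ be the real part of the resulting sum. \qed
\end{proof}

\begin{theorem}\label{thm:main}
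Let $\mu$ be a law on $\R^m$ with finite second moment that is not a point mass. Fix $r$, $\Gamma>0$ and an analytic noise $M$ in \eqref{eq:model}. If $Y\sim\mu^{\otimes n}$ with $n=n(\eps)\ge\log^r(1/\eps)$, then
\[
\lim_{\eps\downarrow0}\frac{\Delta_\eps(Y)}{\log\log(1/\eps)}=r\,\tau(\mu)\in(0,\infty].
\]
The lower bound $\liminf\ge r\tau(\mu)$ holds for every noise $M$, analytic or not.
\end{theorem}

\begin{proof}
If $\tau(\mu)<\infty$, the upper bound follows from Theorem~\ref{thm:ach} with $2\sigma^2=\tau(\mu)$, because $\mmse(Y|Z)\le\E|Y-Z|^2$.

For the lower bound, fix $0<\tau'<\tau(\mu)$. Put $k=\lfloor\ell/\log^2\ell\rfloor$ and $L=(k+1)^r$. Then $L\log L=o(n)$, so Lemma~\ref{lem:label} supplies a label $W$. Identify its values with the grid $\{0,1/k,\dots,1\}^r$, and take $s(Y)=\iota(W)$.

The Lagrange polynomial of each grid point $w$ is bounded by $k^{rk}$ on $[0,1]^r$. Lemma~\ref{lem:invert} thus gives functions $\psi_w$ with
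\[
\E[\psi_w(X)|Y]=1_{\{W=w\}},\qquad\|\psi_w\|_\infty\le k^{O(k)}=\eps^{-o(1)}.
\]
By the Markov condition, $\Pr(W=w|Z)=\E[\psi_w(X)|Z]$. Summing the square root of \eqref{eq:weak} over $w$, we find that every $\eps$-private filter satisfies
\[
\|P_{WZ}-P_WP_Z\|_1\le L\,\eps^{1/2-o(1)}\to0.
\]
Lemma~\ref{lem:label} now gives $\Delta_\eps(Y)\ge\tau'\log L=(r\tau'+o(1))\log\ell$. Finally, let $\tau'\uparrow\tau(\mu)$. \qed
\end{proof}

Thus the error is $O(\log\log(1/\eps))$, uniformly in the number of records, if and only if $\mu$ satisfies Talagrand's inequality. When the likelihood is itself a polynomial in $s$, the same arguments determine the cost of perfect privacy.

\begin{corollary}
Let $\mu$ be as in Theorem~\ref{thm:main}, and let $Y\sim\mu^{\otimes n}$ with $n\ge k^2$. Given $Y$, let $X$ be binomial with $k$ trials and success probability $s(Y)$. Then $\sup_s\Delta_0(X,Y)/\log k\to\tau(\mu)$ as $k\to\infty$, where the supremum is over Borel maps into $[0,1]$.
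\end{corollary}

\begin{proof}
The binomial probabilities span the polynomials of degree at most $k$. Hence $Z$ is independent of $X$ exactly when the filter erases $k$ moments of $S$, with $J$ constant. Theorem~\ref{thm:erase} gives the upper bound. For the lower bound, use Lemma~\ref{lem:label} with $L=k+1$ and $S=(W-1)/k$. The first $k$ moments then determine the law of $W$. \qed
\end{proof}

The next example shows that the assumption on the noise in Theorem~\ref{thm:main} cannot be dropped.

\begin{example}\label{ex:laplace}
Let $r=1$, let $M$ have density $e^{-|x|}/2$, and use the mutual information criterion. Let $Y\sim\mu^{\otimes n}$ with $n\ge\eps^{-1/2}$. Take $L=\lfloor\eps^{-1/4}/\ell\rfloor$, the label $W$ of Lemma~\ref{lem:label}, and $S=\sqrt\Gamma\,W/L$. Any choice of signs on the support of $S$ extends to a smooth compactly supported $f$ with $|f|+|f''|\le CL^2$. Moreover, $\E(f-f'')(s+M)=f(s)$. Therefore
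\[
\|P_{WZ}-P_WP_Z\|_1\le CL^2\|P_{XZ}-P_XP_Z\|_1\le CL^2\sqrt{2\eps}\to0.
\]
Lemma~\ref{lem:label} gives $\liminf_{\eps\downarrow0}\Delta_\eps(Y)/\log(1/\eps)\ge\tau(\mu)/4$.
\end{example}

\section{Almost Perfect Privacy in Fixed Dimension}

Suppose now that the law of Alice's data is held fixed as $\eps\downarrow0$. The natural measure of utility is the disclosed variance
\[
\var(\E[Y|Z])=\var(Y)-\mmse(Y|Z).
\]
For a scalar standard Gaussian pair with correlation $\rho\ne0$, we have $\E[X|Z]=\rho\,\E[Y|Z]$. Either criterion then limits the utility of every filter to $2\eps/\rho^2$. One extra dimension of data changes the rate completely.

\begin{theorem}\label{thm:fixed}
Let $Y\in\R^d$ have a bounded density and finite moments of all orders. Fix $r<d$, $\Gamma>0$ and an analytic noise $M$ in \eqref{eq:model}. There is a constant $c>0$ such that, as $\eps\downarrow0$,
\[
c\,\big(\log(1/\eps)\big)^{-\frac{2r}{d-r}}\le\var(Y)-\Delta_\eps(Y)\le\big(\log(1/\eps)\big)^{-\frac{2r}{d-r}+o(1)}.
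\]
For every admissible $s$, the utility on the left is achieved with a binary $Z$.
\end{theorem}

\begin{proof}
We begin with the lower bound. Fix $s$, and take $J$ and $k=O(\ell)$ as in the proof of Theorem~\ref{thm:ach}. Let $\mathcal F\subset L^1(P_Y)$ be the span of the functions $1_{\{J=i\}}p(S)$ with $\deg p\le k$. Let $\delta_j$ be the $L^1$ distance from the $j$th coordinate $Y_j$ to $\mathcal F$.

By the Hahn--Banach theorem, there is a function $f$ that annihilates $\mathcal F$ and satisfies $|f|\le1$ and $\E[Y_jf(Y)]=\delta_j$. In particular, $\E f(Y)=0$. The filter
\[
\Pr(Z=\pm1|Y)=\tfrac12(1\pm f(Y))
\]
erases $k$ moments of $(J,S)$, so it is $\eps$-private by Proposition~\ref{prop:moments}. Its utility is at least $\delta_j^2$. It remains to show that $\sum_j\delta_j\ge c\,k^{-r/(d-r)}$ with $c$ independent of $s$.

Every $\hat Y\in\mathcal F^d$ has the form $p_J(S)$, where the $p_i:\R^r\to\R^d$ are polynomial maps of degree at most $k$. By Chebyshev's inequality, there are a finite set $\mathcal I$ and a ball $\mathcal B$, independent of $s$ and $k$, with $\Pr(J\in\mathcal I,\,Y\in\mathcal B)\ge3/4$. Choose an integer $K=O(k^{r/(d-r)})$ such that
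\[
\binom{K+d}{d}>|\mathcal I|\binom{kK+r}{r}.
\]
Counting linear conditions, we find a nonzero polynomial $F$ on $\R^d$ of degree at most $K$ with $F\circ p_i\equiv0$ for all $i\in\mathcal I$. Thus $F(\hat Y)=0$ whenever $J\in\mathcal I$.

By (C) and the bound on the density, there is a constant $c'>0$ such that, with probability at most $1/4$, $Y$ lies both in $\mathcal B$ and within $c'/K$ of $\{F=0\}$. Hence $|Y-\hat Y|\ge c'/K$ with probability at least $1/2$. Since $\hat Y$ was arbitrary, $\sum_j\delta_j\ge c'/(2K)$, as required.

For the upper bound, we construct a statistic from which $Y$ can nearly be recovered by a polynomial. Fix $0<\eta<1$ and put
\[
k=\lfloor\ell/\log^2\ell\rfloor,\qquad N=\lfloor k^{1-\eta}\rfloor,\qquad b=\lfloor N^{r/(d-r)}\rfloor,\qquad R=k^\eta.
\]
Partition $[-R,R]^{d-r}$ into $b^{d-r}$ equal cubes with centers $c_j$, and partition $[0,1]^r$ into $N^r$ equal cubes. Since $b^{d-r}\le N^r$, we can assign to each $j$ its own cube of the second partition, with center $u_j$.

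Write $y=(y',y'')\in\R^r\times\R^{d-r}$. If $y\in[-R,R]^d$ and $y''$ lies in cube $j$, set $v(y)=u_j+y'/(4NR)$. Otherwise set $v(y)=0$. Let $\varphi$ be a smooth function supported in $(-\frac12,\frac12)^r$ and equal to $1$ on $[-\frac14,\frac14]^r$, and define
\[
G(v)=\sum_j\varphi(N(v-u_j))\,\big(4NR(v-u_j),\,c_j\big).
\]
Then $|y-G(v(y))|=O(R/b)$ on $[-R,R]^d$, and $G(0)=0$. The contribution of the complement of this cube to $\E|Y|^2$ decays faster than any power of $R$. Hence $\E|Y-G(v(Y))|^2=O(R^2/b^2)$.

The derivatives of $G$ of any fixed order $t$ are $O(RN^t)$. By Jackson's theorem, there is a polynomial map $p$, of degree at most $k$ in each variable, that approximates $G$ on $[0,1]^r$ with error $O(R(N/k)^t)$. For a large fixed $t$ this error is $O(R/b)$. Thus
\[
\E|Y-p(v(Y))|^2=O(R^2/b^2),\qquad\max_{[0,1]^r}|p|=O(R).
\]

Take $s=\iota\circ v$. Applying Lemma~\ref{lem:invert} to each coordinate of $p$ gives a map $\psi$ with $\E[\psi(X)|Y]=p(v(Y))$ and $\|\psi\|_\infty\le\eps^{-o(1)}$. By \eqref{eq:weak} and the triangle inequality, every $\eps$-private filter satisfies
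\[
\var(\E[Y|Z])^{1/2}\le O(R/b)+\eps^{1/2-o(1)}.
\]
Since $R/b=\ell^{\eta-(1-\eta)r/(d-r)+o(1)}$ and $\eta$ is arbitrary, the upper bound follows. \qed
\end{proof}

\section{Conclusion}

We considered almost perfect privacy with no restriction on the filter, for private data that is an arbitrary $r$-dimensional statistic with bounded second moment, observed in analytic noise. For at least $\log^r(1/\eps)$ independent records whose common law satisfies Talagrand's inequality, the worst-case MMSE is $(r\tau(\mu)+o(1))\log\log(1/\eps)$. The leading constant does not depend on the noise law or on the moment bound. For data with a bounded density and finite moments in a fixed dimension $d>r$, the worst-case utility is $(\log(1/\eps))^{-2r/(d-r)+o(1)}$.

Both converses use a statistic that depends on $\eps$, and a particular statistic may be cheaper to protect. The filter of Theorem~\ref{thm:erase} is obtained by duality and depends on $P_Y$ and $s$. We have not shown that it can be sampled efficiently.

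\appendix
\section{Completion of the Proof of Theorem~\ref{thm:erase}}\label{app}

\begin{lemma}\label{lem:dual}
In the setting of Theorem~\ref{thm:erase}, let $u\ge0$. Suppose that every multiplier satisfies
\[
\inf_{P_{Z|Y}}\E[\dd^2(Y,Z)+g_{Z,J}(S)]\le u.
\]
Then some filter with $P_Z=P_Y$ erases $k$ moments of $(J,S)$ and has $\E\,\dd^2(Y,Z)\le u$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the convex set of laws $\pi$ on $\Y^2$ with first marginal $P_Y$ and finite cost $c(\pi)=\int\dd^2\,d\pi$. The cost is weakly lower semicontinuous. Its sublevel sets are tight, because closed balls are compact, and so they are weakly compact.

Let $f=1_{\{J=i\}}p(S)$ with $\deg p\le k$, and let $\phi$ be bounded and continuous on $\Y$. Consider the constraint functional
\[
\Lambda(\pi)=\int f(y)\big(\phi(z)-\E\phi(Y)\big)\,\pi(dy,dz).
\]
It is weakly continuous on $\Pi$, since the first marginal is fixed and $f$ can be approximated in $L^1(P_Y)$ by bounded continuous functions. Every finite linear combination of such functionals equals $\E_\pi g_{Z,J}(S)$ for a multiplier $g$.

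Let $\boldsymbol\Lambda$ be a finite vector of constraint functionals. By the compactness above, the convex set
\[
\mathcal K=\{(t,\boldsymbol\Lambda(\pi)):\pi\in\Pi,\ t\ge c(\pi)\}
\]
is closed. Suppose that $(u,0)\notin\mathcal K$. Strict separation gives $\lambda_0\ge0$ and a vector $\lambda$ with
\[
\inf_{\pi\in\Pi}\big[\lambda_0c(\pi)+\langle\lambda,\boldsymbol\Lambda(\pi)\rangle\big]>\lambda_0u.
\]
Since $c\ge0$, this remains true after a small increase of $\lambda_0$, so we may assume $\lambda_0>0$. Dividing by $\lambda_0$ contradicts the hypothesis.

Thus every finite collection of constraints vanishes at some point of the compact set $\{c\le u\}$. By the finite intersection property, all constraints vanish at a single $\pi$ in this set. Under this law,
\[
\E[f(Y)\phi(Z)]=\E f(Y)\,\E\phi(Y)
\]
for all $f$ and $\phi$ as above. Taking $p=1$ and summing over $i$ gives $P_Z=P_Y$. The identity then says that $\E[f(Y)|Z]=\E f(Y)$ almost surely. \qed
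\end{proof}

\end{document}
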